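# The reliability bought by a unit of budget in robust countably infinite linear programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint violation is studied in budgeted robust countably infinite linear programs (CILPs) with bounded variables, when a row has infinitely many independent, symmetric and summable perturbations. A number $\alpha\in[0,1]$, computed from the data, measures the share of these perturbations that no solution can avoid. Suppose that $\alpha>0$ and that the robust CILP is feasible for every budget. It is shown that, along an unbounded sequence of budgets $\Gamma$, some optimal solution violates the row with probability at most $\exp(-(\kappa(\alpha)-o(1))\Gamma)$. The rate $\kappa(\alpha)$ is explicit and is the best possible for each $\alpha$. In particular, $\kappa(1)=\pi/(4e^\gamma)$, where $\gamma$ is Euler's constant. Examples show that the statement cannot be extended to all large budgets or to all optimal solutions. Under additional regularity conditions on the data, a bound with a sharp rate is obtained for all budgets and all feasible solutions. An application to dynamic resource allocation is included.

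## 1 Introduction

Countably infinite linear programs (CILPs) model planning problems that have no natural final period. Ghate [9] extended the budgeted robust optimization method of Bertsimas and Sim [4] to CILPs. In this extension, a row may have infinitely many random coefficients, and it is protected against the $\Gamma$ most harmful deviations among them.

In finite dimensions, the budget $\Gamma$ is chosen with the help of a probability bound. If a row has $n$ independent, symmetric perturbations, then every robust solution violates it with probability at most $\exp(-\Gamma^2/2n)$ [4]. This bound has been sharpened and generalized; see Bertsimas and Sim [4], Dzindzalieta et al. [7], Guzman et al. [12], Poss [17], and Bertsimas et al. [3]. The resulting a priori bounds for the budgeted model still count uncertain coefficients. With infinitely many of them, no bound that depends on $\Gamma$ alone can be smaller than $1/2$. The guarantee of Ben-Tal and Nemirovski [1] is free of the dimension, but it uses an ellipsoidal uncertainty set.

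Other bounds are evaluated at a given solution. They include the Bernstein bound of Nemirovski and Shapiro [16], the a posteriori bounds in [3, 12], and Theorem 4.2 in [9]. They do not reveal whether the violation probability of robust optimal solutions decreases as the budget grows. We therefore ask: *when a row has infinitely many uncertain coefficients, how much reliability does one unit of budget buy?*

Our answer uses one number $\alpha\in[0,1]$, which compares the smallest and the largest exposures to uncertainty that the variable bounds allow. For $\alpha>0$, let $\kappa(\alpha)$ be the solution $s$ of
$$\int_0^s\frac{\tanh z}{z}\,dz=\alpha\int_s^\infty\frac{1-\tanh z}{z}\,dz. \tag{1}$$
Suppose that the data are summable as in Section 2, that $\alpha>0$, and that the robust problem is feasible for every budget. We prove that, for each positive $s<\kappa(\alpha)$, there are arbitrarily large budgets at which some optimal solution has violation probability at most $e^{-s\Gamma}$ (Theorem 4.2). Every rate below $\kappa(\alpha)/4$ holds for all feasible solutions, again at arbitrarily large budgets (Theorem 4.3). If the largest exposures decay regularly and the smallest ones are at least $\rho>0$ times as large, then the bound $2e^{-\kappa(\rho)\Gamma}$ holds for all budgets and all feasible solutions (Theorem 4.4).

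We also show that the rate in Theorem 4.2 cannot be raised for any $\alpha$, that "arbitrarily large budgets" cannot be replaced by "all large budgets," and that "some optimal solution" cannot be replaced by "every optimal solution." When $\alpha=0$, the violation probability of optimal solutions may tend to $1/2$ as the budget grows.

The closest results in probability concern one fixed series with random signs. Montgomery and Odlyzko [14], Montgomery-Smith [15], and Klass and Nowicki [13] estimated its tails or quantiles up to constant factors. Granville and Soundararajan [11, Proposition 1] obtained exact logarithmic asymptotics for a random Euler product, whose weights are essentially the reciprocals of the primes. Their constant $e^{-C_1}$ is our $\kappa(1)$. We show that this constant gives a bound for *every* positive summable sequence (Corollary 3.3), and we determine what replaces it when an optimizer chooses the weights. We are not aware of earlier results of either kind.

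There are two difficulties. A summable sequence can be irregular at any given scale, and the optimal solution changes with the budget. We handle the first by averaging an exponential moment bound over the dual variable of the budget constraint. Averaging a counting function over scales is a classical device from the theory of entire functions; see Boas [5]. We handle the second by showing that the optimal dual variable passes through every small value as the budget grows.

Section 2 contains the model, and Section 3 the averaging argument. The bounds are derived in Section 4, and their sharpness is established in Section 5. Section 6 treats a resource allocation problem.

## 2 Robust formulation and the decay rate

We write $t_+$ for $\max(t,0)$, $\#$ for cardinality, and $\gamma$ for Euler's constant. Logarithms are natural unless a base is shown.

### 2.1 Robust formulation

The nominal CILP maximizes $\sum_j c_jx_j$ subject to $\sum_j a_{ij}x_j\le b_i$ for $i=1,2,\ldots$, and $u_j\le x_j\le v_j$ for all $j$. In the uncertainty model $\mathcal U$ of [9], the coefficients of row $i$ with indices in a set $J_i$ become $\tilde a_{ij}=a_{ij}+\eta_{ij}\hat a_{ij}$, and the others are unchanged. Here $\hat a_{ij}>0$, and the $\eta_{ij}$, $j\in J_i$, are independent, symmetric, and take values in $[-1,1]$. With $m_j\triangleq\max(|u_j|,|v_j|)$, we assume throughout that
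$$\sum_j|c_j|m_j<\infty,\qquad \sum_j|a_{ij}|m_j<\infty,\qquad \sum_{j\in J_i}\hat a_{ij}m_j<\infty\quad\text{for all } i. \tag{2}$$
The last two conditions follow from C2 and C3 in [9], and the first holds in the examples there. By (2), all these series define continuous functions on the box $\prod_j[u_j,v_j]$, which is compact and metrizable in the product topology.

Take budgets $\Gamma_i\ge1$. Theorem 3.11 in [9] expresses the robust problem as a CILP in variables $x,\theta,y,p$. Setting $y_j=|x_j|$ and $p_{ij}=(\hat a_{ij}|x_j|-\theta_i)_+$ eliminates the last two. What remains is to maximize $\sum_jc_jx_j$ over the box, subject to $0\le\theta_i\le\sup_{j\in J_i}\hat a_{ij}m_j$ and
$$\sum_j a_{ij}x_j+\Gamma_i\theta_i+\sum_{j\in J_i}(\hat a_{ij}|x_j|-\theta_i)_+\le b_i\quad\text{for all } i. \tag{3}$$

We now fix one row and drop its index. The other budgets are held fixed, and the robust problem is denoted by $R(\Gamma)$. We call $\theta$ the *threshold* of a solution, and $w_j\triangleq\hat a_j|x_j|$ its $j$th *exposure*. The violation probability of $x$ is
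$$q(x)\triangleq\sup P\Big(\sum_j\tilde a_jx_j>b\Big),$$
where the supremum is over all distributions permitted by $\mathcal U$. By symmetry, $q(x)\le1/2$ for every feasible $x$.

### 2.2 The committed fraction and the decay rate

For $j\in J$, the exposure $w_j$ lies between
$$\ell_j\triangleq\hat a_j\min_{u_j\le t\le v_j}|t|\qquad\text{and}\qquad h_j\triangleq\hat a_jm_j .$$
We assume that infinitely many $h_j$ are positive. For $t,\tau>0$, let
$$N(t)\triangleq\#\{j:h_j>t\},\qquad L(t)\triangleq\#\{j:\ell_j>t\},\qquad M(\tau)\triangleq\sum_j\min(h_j,\tau).$$
The *committed fraction* of the row is
$$\alpha\triangleq\limsup_{\tau\downarrow0}\alpha(\tau),\qquad\text{where}\quad\alpha(\tau)\triangleq\frac{\sum_j\min(\ell_j,\tau)}{M(\tau)}.$$
Since $M(\tau)/\tau\to\infty$ as $\tau\downarrow0$, finitely many indices have no effect on $\alpha$. In particular, $\alpha>0$ implies that $L(t)\to\infty$ as $t\downarrow0$. If $\ell_j\ge\rho h_j$ for all $j$, then $\alpha\ge\rho$. The indices with $h_j>\tau$ contribute at most $\tau N(\tau)$ to either sum in $\alpha(\tau)$. Hence
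$$\ell_j/h_j\to\rho\ \text{ and }\ \tau N(\tau)=o(M(\tau))\quad\text{imply}\quad\alpha=\rho. \tag{4}$$

Denote the two integrals in (1) by
$$T(s)\triangleq\int_0^s\frac{\tanh z}{z}\,dz,\qquad S(s)\triangleq\int_s^\infty\frac{1-\tanh z}{z}\,dz .$$

**Lemma 2.1.** *For $0<\alpha\le1$, the equation $T(s)=\alpha S(s)$ has a unique solution $\kappa(\alpha)>0$. The function $\kappa$ is continuous and increasing. Moreover,*
$$\kappa(1)=\frac{\pi}{4e^\gamma}=0.4409\ldots,\qquad \kappa(\alpha/2)\ge\frac{\kappa(\alpha)}2,\qquad \kappa(\alpha)\sim\alpha\log\frac1\alpha\ \text{ as }\alpha\downarrow0 .$$

*Proof.* The ratio $T/S$ increases continuously and strictly from $0$ to $\infty$, and $\kappa$ is its inverse. The asymptotic formula follows from $T(s)\sim s$ and $S(s)\sim\log(1/s)$ as $s\downarrow0$. Integration by parts gives
$$T(s)-S(s)=\log s-\int_0^\infty\frac{\log z}{\cosh^2z}\,dz .$$
The last integral equals $\log(\pi/4)-\gamma$ (see [10, Section 4.371]), which yields $\kappa(1)$.

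Finally, $T(s)\le s$, $\tanh s\ge s-s^3/3$, and
$$sS(s)\le\int_s^\infty(1-\tanh z)\,dz=\log(1+e^{-2s})\le1-\tanh s .$$
The logarithmic derivative of $T(s)/(sS(s))$ is therefore at least $1-s/3$, which is positive on $(0,1]$. Thus $\alpha/\kappa(\alpha)$ is increasing, and $\kappa(\alpha/2)\ge\kappa(\alpha)/2$ follows. ∎

## 3 Averaging over thresholds

For $s,\theta>0$, define
$$D_s(\theta)\triangleq\int_0^s N(\theta z/s)\tanh z\,dz,\qquad B_s(\theta)\triangleq\int_s^\infty L(\theta z/s)(1-\tanh z)\,dz .$$
Both are nonincreasing in $\theta$. They are finite because $L(t)\le N(t)\le t^{-1}\sum_jh_j$. The first measures the danger posed by exposures up to the threshold. The second measures the buffer that arises when a fully protected coefficient does not take its worst value.

**Lemma 3.1.** *Suppose that $x$ lies in the box and satisfies the fixed row of (3) with some $\theta>0$ and $\Gamma\ge0$. Then, for every $s>0$,*
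$$q(x)\le\exp\big(-s\Gamma+D_s(\theta)-B_s(\theta)\big).$$
*If instead $\theta=0$, then $q(x)=0$.*

*Proof.* If $\theta=0$, then (3) covers all deviations at once. So let $\theta>0$, and put $y_j=w_j/\theta$. By symmetry, the sign of $x_j$ can be absorbed into $\eta_j$. By (3), a violation then implies that
$$Y\triangleq\sum_j\big(\eta_jy_j-(y_j-1)_+\big)>\Gamma. \tag{5}$$
Since $\sum_jy_j<\infty$ and $Ee^{t\eta_j}\le\cosh t$, we have $\log Ee^{sY}\le\sum_jf_s(y_j)$, where
$$f_s(y)\triangleq\log\cosh(sy)-s(y-1)_+=\int_0^s\mathbf 1_{\{y>z/s\}}\tanh z\,dz-\int_s^\infty\mathbf 1_{\{y>z/s\}}(1-\tanh z)\,dz. \tag{6}$$
The number of indices with $y_j>z/s$ lies between $L(\theta z/s)$ and $N(\theta z/s)$. Summing (6) therefore gives $\log Ee^{sY}\le D_s(\theta)-B_s(\theta)$. Markov's inequality completes the proof. ∎

At a particular threshold, the danger may far exceed the buffer. Their averages, however, can always be compared.

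**Lemma 3.2.** *Let $\tau>0$ satisfy $\alpha(\tau)>0$. Let $0<\beta\le1$ and $0<s\le\kappa(\beta\alpha(\tau))$. Then $D_s(\theta)\le\beta B_s(\theta)$ for some $\theta\in(0,\tau)$.*

*Proof.* For $t\le1$, we have
$$\int_0^\tau N(\theta t)\,d\theta=\frac1t\sum_j\min(h_j,\tau t)\le\frac{M(\tau)}t .$$
For $t\ge1$, we have
$$\int_0^\tau L(\theta t)\,d\theta=\frac1t\sum_j\min(\ell_j,\tau t)\ge\frac{\alpha(\tau)M(\tau)}t .$$
Take $t=z/s$ and apply Tonelli's theorem. Since $T(s)\le\beta\alpha(\tau)S(s)$,
$$\int_0^\tau D_s(\theta)\,d\theta\le sT(s)M(\tau)\le\beta\alpha(\tau)sS(s)M(\tau)\le\beta\int_0^\tau B_s(\theta)\,d\theta .$$
The first integral is finite by (2). Hence $D_s>\beta B_s$ cannot hold throughout $(0,\tau)$. ∎

When the exposures are fixed, these two lemmas already give an inequality for arbitrary summable weights. Theorem 5.2 will show that its constant is optimal.

**Corollary 3.3.** *Let $w_1\ge w_2\ge\cdots>0$ be summable. There are infinitely many integers $k$ such that, for all independent symmetric $\eta_j\in[-1,1]$,*
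$$P\Big(\sum_{j=1}^\infty\eta_jw_j>w_1+\cdots+w_k\Big)\le\exp\Big(-\frac{\pi}{4e^\gamma}\,k\Big).$$

*Proof.* Take $a_j=0$, $\hat a_j=w_j$ and $u_j=v_j=1$, so that $\alpha(\tau)=1$ for all $\tau$. For $s=\kappa(1)$, Lemma 3.2 provides arbitrarily small $\theta$ with $D_s(\theta)\le B_s(\theta)$. Let $k=N(\theta)$. Then $k\theta+\sum_j(w_j-\theta)_+=w_1+\cdots+w_k$. Apply Lemma 3.1 with $\Gamma=k$ and with $b$ equal to this sum. ∎

## 4 Bounds on the probability of constraint violation

To use Lemma 3.2, we need an optimal solution whose threshold is one of those that the lemma supplies.

**Lemma 4.1.** *Suppose that $\alpha>0$ and that $R(\Gamma)$ is feasible for every $\Gamma\ge1$. For each $\Gamma_0\ge1$, there is a $\tau_0>0$ such that every $\theta^*\in(0,\tau_0)$ is the threshold of an optimal solution of $R(\Gamma)$ for some $\Gamma\ge\Gamma_0$.*

*Proof.* Let $K$ be the set of pairs $(x,\theta)$ that satisfy the variable bounds and for which the other rows of (3) can be met. It is the projection of a compact convex set, so it is compact and convex. Let $g(x,\theta,\Gamma)$ be the left side of the fixed row of (3). This function is continuous, and it is convex in $(x,\theta)$. Hence the optimal pairs of $R(\Gamma)$ form a nonempty compact convex set. Their thresholds form a compact interval $\Theta(\Gamma)$.

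Since $L(t)\to\infty$, all sufficiently small $t>0$ satisfy
$$g(x,0,\Gamma)-g(x,t,\Gamma)=\sum_j\min(w_j,t)-\Gamma t\ge(L(t)-\Gamma)t>0. \tag{7}$$
A zero threshold can thus be replaced by a positive one, so $\max\Theta(\Gamma)>0$. Also, some pair with a positive threshold is feasible to $R(\Gamma+1)$. That pair satisfies $g(x,\theta,\Gamma)<b$.

Next, $\Theta$ has a closed graph, by the argument behind Berge's maximum theorem [2]. Let $\Gamma_k\to\Gamma$, and let optimal pairs $(x^k,\theta^k)$ of $R(\Gamma_k)$ satisfy $\theta^k\to\theta$. Along a subsequence, $x^k\to x$, and $(x,\theta)$ is feasible to $R(\Gamma)$. Mix an optimal pair of $R(\Gamma)$ with the strictly feasible pair above, giving weight $\delta>0$ to the latter. The mixture is feasible to $R(\Gamma_k)$ for large $k$, so its objective value is at most that of $x$. Letting $\delta\downarrow0$ shows that $(x,\theta)$ is optimal.

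Now put $\tau_0=\max\Theta(\Gamma_0)$, and let $0<\theta^*<\tau_0$. Every feasible pair satisfies $\Gamma\theta\le b+\sum_j|a_j|m_j$. Hence $\max\Theta(\Gamma_1)<\theta^*$ for some $\Gamma_1>\Gamma_0$. The two sets
$$\{\Gamma\in[\Gamma_0,\Gamma_1]:\max\Theta(\Gamma)\ge\theta^*\},\qquad\{\Gamma\in[\Gamma_0,\Gamma_1]:\min\Theta(\Gamma)\le\theta^*\}$$
are nonempty and closed, and they cover $[\Gamma_0,\Gamma_1]$. They therefore have a common point $\Gamma$, and $\theta^*\in\Theta(\Gamma)$. ∎

**Theorem 4.2. Optimal solutions.** *Suppose that $\alpha>0$ and that $R(\Gamma)$ is feasible for every $\Gamma\ge1$. For each $0<s<\kappa(\alpha)$, there are arbitrarily large real budgets $\Gamma$ at which $R(\Gamma)$ has an optimal solution $x$ with*
$$q(x)\le e^{-s\Gamma}.$$

*Proof.* Fix $\Gamma_0$, and take $\tau_0$ from Lemma 4.1. By the definition of $\alpha$ and the continuity of $\kappa$, some $\tau<\tau_0$ satisfies $\kappa(\alpha(\tau))\ge s$. Lemma 3.2 gives $\theta^*\in(0,\tau)$ with $D_s(\theta^*)\le B_s(\theta^*)$. By Lemma 4.1, this is the threshold of an optimal solution for some $\Gamma\ge\Gamma_0$. The claim follows from Lemma 3.1. ∎

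At these budgets, adding the linear constraint $\theta=\theta^*$ leaves the optimal value unchanged, and it gives every remaining feasible solution the stated guarantee. Without this constraint, a fixed share of the rate survives.

**Theorem 4.3. Feasible solutions.** *Suppose that $\alpha>0$, and let $0<s<\kappa(\alpha/2)$. There are arbitrarily large budgets $\Gamma$, depending only on $s$, $(\ell_j)$ and $(h_j)$, at which every feasible solution of $R(\Gamma)$ satisfies $q(x)\le e^{-s\Gamma/2}$. In particular, every positive rate below $\kappa(\alpha)/4$ is obtained.*

*Proof.* Lemma 3.2 with $\beta=1/2$ gives arbitrarily small $\theta^*$ with $D_s(\theta^*)\le B_s(\theta^*)/2$. Set $\Gamma=B_s(\theta^*)/s$. By monotone convergence, $\Gamma\to\infty$ as $\theta^*\downarrow0$.

Let $(x,\theta)$ be feasible. If $\theta\ge\theta^*$, then Lemma 3.1 yields
$$q(x)\le\exp(-s\Gamma+D_s(\theta^*))\le e^{-s\Gamma/2}.$$
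If $\theta<\theta^*$, then $x$ also satisfies the fixed row of (3) with threshold $\theta^*$ and budget zero. Lemma 3.1 then yields
$$q(x)\le\exp(D_s(\theta^*)-B_s(\theta^*))\le e^{-s\Gamma/2}.$$
The last claim follows from Lemma 2.1. ∎

For regular data, no selection of budgets or solutions is needed.

**Theorem 4.4. Regular data.** *Suppose that $J$ can be numbered $1,2,\ldots$ so that $jh_j$ is nonincreasing. Suppose also that $\ell_j\ge\rho h_j$ for all $j$, where $0<\rho\le1$. Then, for every $\Gamma\ge1$, every feasible solution of $R(\Gamma)$ satisfies*
$$q(x)\le2e^{-\kappa(\rho)\Gamma}.$$

*Proof.* Let $\theta>0$ and $n=N(\theta)$. We claim that
$$N(t\theta)\le\frac{n+1}t\quad(0<t\le1),\qquad N(t\theta)\ge\frac nt-1\quad(t\ge1). \tag{8}$$
For the first inequality, put $k=N(t\theta)$. The case $k\le n$ is immediate, and otherwise $kt\theta<kh_k\le(n+1)h_{n+1}\le(n+1)\theta$. For the second, put $k=N(t\theta)+1$. The case $k>n$ is immediate, and otherwise $kt\theta\ge kh_k\ge nh_n>n\theta$.

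It follows that $L(t\theta)\ge N(t\theta/\rho)\ge\rho n/t-1$ for $t\ge1$. With $s=\kappa(\rho)$, we obtain
$$D_s(\theta)-B_s(\theta)\le(n+1)sT(s)-\rho nsS(s)+\log(1+e^{-2s})=sT(s)+\log2+\log\cosh s-s .$$
The right side is at most $\log2+\tfrac32s^2-s$. This is at most $\log2$, because $s<2/3$. Now apply Lemma 3.1. ∎

Suppose, for example, that every row satisfies these hypotheses with the same $\rho$. Then the budgets $\Gamma_i=\kappa(\rho)^{-1}\log(2i(i+1)/\delta)$ make all the constraints hold simultaneously with probability at least $1-\delta$.

## 5 Sharpness of the bounds

All our examples come from one family of CILPs. Given a positive summable sequence $(h_j)$, numbers $0\le\ell_j\le h_j$, and numbers $r_j\in(0,1)$, consider
$$\max\ \sum_{j\ge1}r_jh_jx_j-x_0\quad\text{subject to}\quad\sum_{j\ge1}\eta_jh_jx_j-x_0\le0,\quad \frac{\ell_j}{h_j}\le x_j\le1,\quad0\le x_0\le\sum_jh_j. \tag{9}$$
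The remaining rows are $0\le0$. This problem satisfies (2), as well as the assumptions of [9] with $X=l_\infty$. Its robust counterpart is feasible for every budget.

At a robust optimum, $x_0=\Gamma\theta+\sum_j(w_j-\theta)_+$. The upper bound on $x_0$ causes no loss, since $\theta=0$ is always available. For a given $\theta$, the unique maximizer of $r_jw_j-(w_j-\theta)_+$ on $[\ell_j,h_j]$ is
$$w_j=\operatorname{median}(\ell_j,\theta,h_j). \tag{10}$$
The optimal thresholds therefore maximize a continuous concave function whose right derivative at $\theta>0$ is
$$L(\theta)+\sum_{j:\ \ell_j\le\theta<h_j}r_j-\Gamma. \tag{11}$$

To bound $q$ from below, we take the $\eta_j$ to be fair signs. An optimal solution with $\theta>0$ then violates the row exactly when (5) holds. Under (10), the number of exposures above $t$ is $N(t)$ for $t<\theta$, and $L(t)$ for $t\ge\theta$. Hence
$$\log Ee^{sY}=\sum_jf_s(w_j/\theta)=D_s(\theta)-B_s(\theta). \tag{12}$$

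We need the following case of the Gärtner–Ellis lower bound (see [6, Section 2.3] and [8]). Its short proof is included for completeness.

**Lemma 5.1.** *Let $n_k\to\infty$, and suppose that $n_k^{-1}\log Ee^{sY_k}\to A(s)\in\mathbb R$ for every $s>0$. Suppose that $A'$ exists and is continuous and strictly increasing. If $\Gamma_k/n_k\to A'(s_0)$ for some $s_0>0$, then*
$$\liminf_k\ n_k^{-1}\log P(Y_k>\Gamma_k)\ge A(s_0)-s_0A'(s_0).$$

*Proof.* Fix $s>s_0$ and $0<\delta<A'(s)-A'(s_0)$. Let $P_k$ have density $e^{sY_k}/Ee^{sY_k}$, and let $E_k$ be the event $|Y_k/n_k-A'(s)|<\delta$. Under $P_k$, the scaled logarithmic moment generating function of $Y_k$ tends to $A(s+t)-A(s)$. Markov's inequality with small positive and negative $t$ thus gives $P_k(E_k)\to1$. For large $k$, the event $E_k$ implies $Y_k>\Gamma_k$. Moreover,
$$P(E_k)\ge P_k(E_k)\,Ee^{sY_k}\,e^{-sn_k(A'(s)+\delta)} .$$
Take logarithms, divide by $n_k$, and let $k\to\infty$, $\delta\downarrow0$ and $s\downarrow s_0$, in this order. ∎

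**Theorem 5.2. Optimality of the rate.** *For each $0<\alpha\le1$, there is an instance of (9) that has committed fraction $\alpha$, satisfies the hypotheses of Theorem 4.4 with $\rho=\alpha$, and has the following property. For every choice of optimal solutions $x(\Gamma)$,*
$$\lim_{\Gamma\to\infty}\ -\frac1\Gamma\log q(x(\Gamma))=\kappa(\alpha).$$

*Proof.* Take $h_j=1/(j\log^2(j+1))$, $\ell_j=\alpha h_j$, and $r_j=r\triangleq\tanh\kappa(\alpha)$. The hypotheses of Theorem 4.4 hold. As $t\downarrow0$, we have $N(t)\sim1/(t\log^2(1/t))$ and $M(t)=\int_0^tN\sim1/\log(1/t)$. By (4), the committed fraction is $\alpha$.

The derivative (11) equals $rN(\theta)+(1-r)N(\theta/\alpha)-\Gamma$. It is positive near zero, and its jumps have size at most one. An optimal threshold is therefore positive and satisfies
$$|\Gamma-rN(\theta)-(1-r)N(\theta/\alpha)|\le1 .$$
Put $n=N(\theta)$. As $\Gamma\to\infty$, we get $\theta\to0$, $N(t\theta)/n\to1/t$ for each $t>0$, and $\Gamma/n\to\alpha+(1-\alpha)r$.

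By (8), $N(t\theta)/n\le2/t$ for $t\le1$. Also $L(t\theta)/n\le1$ for $t\ge1$. Dominated convergence in (12) gives
$$n^{-1}\log Ee^{sY}\to A(s)\triangleq s\big(T(s)-\alpha S(s)\big).$$
The derivative $A'(s)=T(s)-\alpha S(s)+\alpha+(1-\alpha)\tanh s$ is continuous and strictly increasing. At $s_0=\kappa(\alpha)$, we have $A(s_0)=0$ and $A'(s_0)=\lim\Gamma/n$. Lemma 5.1 shows that $\limsup-\Gamma^{-1}\log q(x(\Gamma))\le\kappa(\alpha)$. Theorem 4.4 supplies the reverse inequality. ∎

For $\alpha=1$ and integer $\Gamma$, the optimal $x_0$ is $h_1+\cdots+h_\Gamma$. Thus the constant in Corollary 3.3 is optimal too.

The next two results concern the hypothesis $\alpha>0$ and the two quantifiers in Theorem 4.2.

**Proposition 5.3.** *(a) There is an instance of (9) with $\alpha=0$ in which $q(x(\Gamma))\to1/2$ for every choice of optimal solutions.*

*(b) Let $\varphi$ be any positive function with $\varphi(\Gamma)\to0$ as $\Gamma\to\infty$. There is an instance of (9) with $\alpha=1$ whose unique optimal $x(\Gamma)$ satisfies $q(x(\Gamma))\ge\varphi(\Gamma)$ for arbitrarily large $\Gamma$.*

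*Proof.* A sum of $n$ fair signs takes any one value with probability at most $n^{-1/2}$. Let $Z$ be a series with independent fair signs and summable weights, $n$ of which equal one. Conditioning on the other signs gives $P(|Z|\le\Gamma)\le(\Gamma+1)/\sqrt n$. By symmetry,
$$P(Z>\Gamma)\ge\frac12-\frac{\Gamma+1}{2\sqrt n}. \tag{13}$$

(a) Take $h_j$ as in Theorem 5.2, $\ell_j=0$, and $r_j=1/(j+1)$. Since $\sum_jr_j=\infty$, an optimal threshold is positive by (11). Let $n=\#\{j:h_j\ge\theta\}$. The left derivative at $\theta$ is nonnegative, so $\Gamma\le\sum_{j\le n}r_j\le\log(n+1)$. By (10), $n$ exposures equal $\theta$ and none exceeds it. Apply (13) to $Y$, with $n\ge e^\Gamma-1$.

(b) Take $\ell_j=h_j$, so that the optimal $x$ is unique. We build $(h_j)$ in blocks. Suppose that the first $k-1$ blocks contain $K$ entries in total. Choose an integer $\Gamma_k>K$ with $\varphi(\Gamma_k)\le2^{-K-2}$. Let block $k$ consist of $n_k=4(\Gamma_k+1)^2$ entries equal to $2^{-k}/n_k$.

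The resulting sequence is summable, and its block values strictly decrease. By (11), the threshold $2^{-k}/n_k$ is optimal for $\Gamma_k$. The event (5) occurs if the first $K$ signs are positive and the remaining terms of $Y$ sum to more than $\Gamma_k$. By (13), this has probability at least $2^{-K-2}$. ∎

**Proposition 5.4.** *Let $\alpha=4^{-p}$, where $p$ is a sufficiently large integer. There is an instance of (9) with committed fraction $\alpha$ such that, at every sufficiently large budget, some optimal solution satisfies*
$$q(x)\ge\exp\big(-0.98\,\kappa(\alpha)\Gamma\big).$$

*Proof.* Let $t_k=4^{-k}k^{-2}$. Divide the indices into consecutive blocks so that the first $k$ blocks contain $4^k$ indices. In block $k$, put $h_j=t_k$ and $\ell_j=t_{k+p}$. For $t_{k+1}\le\tau<t_k$, we have $N(\tau)=4^k$, $\tau N(\tau)\le k^{-2}$, and $M(\tau)\ge\frac34\sum_{m>k}m^{-2}$. By (4), the committed fraction is $\alpha$.

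Take $r_j=r$, where $r+(1-r)\alpha=\frac32\alpha p$. For $k>p$, the derivative (11) equals $\frac32\alpha p\,4^k-\Gamma$ on $[t_{k+1},t_k)$. Thus, for $k>p+1$, the threshold $t_k$ is optimal whenever
$$\Gamma=\xi\,\alpha p\,4^k,\qquad\tfrac38\le\xi\le\tfrac32. \tag{14}$$
These ranges cover all large budgets. Let $x(\Gamma)$ be the corresponding solution.

First fix $p$ and let $k\to\infty$. In block $k-m$, the ratio $w_j/t_k$ tends to $y_m\triangleq\operatorname{median}(4^{m-p},1,4^m)$. For $m<0$, this ratio is at most $4^m$. The function $f_s$ is bounded, and $0\le f_s(y)\le s^2y^2/2$ for $y\le1$. Dominated convergence in (12) therefore gives
$$4^{-k}\log Ee^{sY}\to A_p(s)\triangleq\frac34\sum_{m\in\mathbb Z}4^{-m}f_s(y_m).$$
This series can be differentiated twice, locally uniformly in $s>0$, and $A_p''>0$.

Next let $p\to\infty$, with $s=\sigma\alpha p$ and $\sigma>0$ fixed. The terms with $m\le p$ contribute
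$$(1+o(1))\,\frac{s^2}2\cdot\frac34\Big(\sum_{m<0}4^m+\sum_{m=0}^p4^{-m}\Big)=\Big(\frac58+o(1)\Big)s^2 .$$
For the other terms, put $\psi(y)=y-\log\cosh y$, so that $y-y^2/2\le\psi(y)\le\min(y,\log2)$ and $\psi\ge0$. Splitting the next sum at $\nu=\log_4(1/s)$ shows that they contribute
$$\frac34\alpha\sum_{\nu\ge1}4^{-\nu}\big(s-\psi(s4^\nu)\big)=-\frac34\alpha s\big(\log_4(1/s)+O(1)\big).$$
Since $\log_4(1/s)\sim p$, we conclude that
$$F_p(\sigma)\triangleq\frac{A_p(\sigma\alpha p)}{(\alpha p)^2}\to\frac58\sigma^2-\frac34\sigma .$$
By convexity, this convergence is locally uniform, and the derivatives converge as well. Hence, for large $p$, every $\xi\in[\frac38,\frac32]$ equals $F_p'(\sigma)$ for some $\sigma\in[\frac12,2]$. Uniformly in $\xi$, this $\sigma$ satisfies
$$\sigma\xi-F_p(\sigma)\le\frac25\Big(\xi+\frac34\Big)^2+o(1)\le\frac{27}{20}\,\xi+o(1).$$
The last step holds because the convex quadratic agrees with the linear function at both endpoints.

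Apply Lemma 5.1 with $n_k=4^k$, along any sequence of budgets for which $\xi$ in (14) converges. This yields
$$\limsup_{\Gamma\to\infty}\ -\frac1\Gamma\log q(x(\Gamma))\le\Big(\frac{27}{20}+o(1)\Big)\alpha p,$$
where $o(1)$ refers to $p\to\infty$. By Lemma 2.1, $\kappa(\alpha)\sim\alpha p\log4$. Since $27/20<0.98\log4$, the claim follows. ∎

## 6 Application to resource allocation with a capital constraint

In the dynamic resource allocation problem of [9, Section 6], $n$ activities are performed in periods $t=1,2,\ldots$, with a discount factor $0<\lambda<1$. We add a limit on the total discounted capital that the plan consumes:
$$\sum_{t=1}^\infty\lambda^{t-1}\sum_{j=1}^n\tilde g_j(t)x_j(t)\le b. \tag{15}$$
The unit requirements $\tilde g_j(t)$ are independent and symmetrically distributed in $[g_j-\hat g_j,g_j+\hat g_j]$, where $\hat g_j>0$. The activity levels satisfy $0\le\underline d_j\le x_j(t)\le\bar d_j$. We assume that $k\ge1$ activities cannot be shut down, that is, they have $\underline d_j>0$.

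If this problem is truncated after $H$ periods, the bound from [4] for (15) is $\exp(-\Gamma^2/2nH)$. It tends to one as $H$ grows. Lemma 3.1 instead gives a bound for the entire infinite horizon.

**Proposition 6.1.** *Let $\sigma>0$ solve $n\log\cosh\sigma=k\log(1+e^{-2\sigma})$. There is a constant $C$, independent of the budget, such that every robust feasible plan violates (15) with probability at most $Ce^{-\sigma\Gamma}$. Moreover, $\sigma>\kappa(k/n)$, and $\sigma=\log2$ when $k=n$.*

*Proof.* The exposure bounds are $\hat g_j\underline d_j\lambda^{t-1}$ and $\hat g_j\bar d_j\lambda^{t-1}$. Let $\bar h$ be the largest upper bound, and let $\delta=\log(1/\lambda)$. Counting the terms of these geometric sequences gives a constant $C_0$ with
$$N(z)\le C_0+\frac n\delta\log\frac1z\quad(0<z\le\bar h),\qquad L(z)\ge-C_0+\frac k\delta\log\frac1z\quad(z>0).$$
Substitute these into the definitions of $D_\sigma$ and $B_\sigma$. For a constant $C_1$ and all $0<\theta\le\bar h$, we get
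$$D_\sigma(\theta)-B_\sigma(\theta)\le C_1+\frac{\log(1/\theta)}\delta\Big(n\log\cosh\sigma-k\log(1+e^{-2\sigma})\Big)=C_1 .$$
Lemma 3.1 gives the bound with $C=e^{C_1}$.

At $s=\kappa(k/n)$, we have
$$n\log\cosh s<nsT(s)=ksS(s)<k\log(1+e^{-2s}),$$
so $\sigma>s$. If $k=n$, the equation for $\sigma$ reduces to $e^\sigma=2$. ∎

Thus, when no activity can be shut down, each additional unit of budget halves the bound.

## 7 Conclusions

For a summable row with infinitely many uncertain coefficients, the committed fraction $\alpha$ takes over the role played by the number of coefficients in finite dimensions. Among problems that have a given $\alpha>0$ and are feasible for all budgets, $\kappa(\alpha)$ is exactly the exponential rate that can be guaranteed for suitable optimal solutions along an unbounded sequence of budgets. We have not determined the corresponding best rate for all feasible solutions when the data are irregular. By Theorems 4.3 and 5.2, it lies between $\kappa(\alpha)/4$ and $\kappa(\alpha)$. By Proposition 5.4, it is strictly below $\kappa(\alpha)$ for some small values of $\alpha$.
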